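\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\wt}{\widetilde}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\addr}{\mathsf{addr}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{A Cutting Plane Method with Optimal Oracle Complexity\\
and $o(n^2)$ Time per Oracle Call}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the convex feasibility problem, a convex set $K\subseteq[-R,R]^n$ is
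accessible through a separation oracle, and we must find one of its points or
certify that it contains no ball of radius $\epsilon$. Let $\kappa=nR/\epsilon$.
We give a deterministic cutting plane method that makes the optimal
$O(n\log(R/\epsilon))$ oracle calls and, whenever $\log\kappa\le n^{0.99}$,
spends $O(n^{2-\gamma})$ amortized time per call, where
$\gamma=2^{-6\sqrt{\log\log n}}$.
\begin{itemize}
\item The $n^3\log\kappa$ term in the running time of Jiang, Lee, Song and Wong
[STOC 2020], and in the deterministic bound of Obozov and Gasnikov [2026], drops
by the factor $n^{\gamma}=2^{(\log n)^{1-o(1)}}$. Jiang, Lee, Song and Wong
conjectured that this term is optimal. The conjecture therefore fails throughout
this range of accuracies.
\item For every $\kappa$, the work outside the oracle is
$n^{3-\gamma}\log^{2+o(1)}\kappa$ bit operations.
\end{itemize}
Nothing is assumed about the set or about which separating hyperplanes the oracle
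returns, and all preprocessing is included in the running time.

The method is a dual ascent whose iterations consist of a constant number of
rank-one updates and matrix-vector products. We compute these products exactly by
table lookup, reading far fewer numbers than the matrix has entries. The tables
are built from small Nikodym-type sets, the majority polynomial, and the Fourier
transform on a finite group.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

A cutting plane method searches for a point of a convex set $K$ by querying a
separation oracle. Each unsuccessful query returns a halfspace that contains $K$,
and the method uses these halfspaces to choose the next query. Convex
minimization, submodular minimization and many other problems reduce to this
task. Its cost has two parts: the number of oracle calls, and the work done
between calls.

The first part is understood. With $\kappa=nR/\epsilon$, Vaidya's method
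\cite{v89} makes $O(n\log\kappa)$ calls, and $\Omega(n\log(R/\epsilon))$ calls
are necessary \cite{ny83}. The work per call was $O(n^{\omega})$ in Vaidya's
method, where $\omega$ is the matrix multiplication exponent. Lee, Sidford and
Wong \cite{lsw15} reduced it to $n^2\log^{O(1)}\kappa$, and Jiang, Lee, Song and
Wong (JLSW) \cite{jlsw20} to $O(n^2)$. Both of these methods are randomized.
Obozov and Gasnikov \cite{og26} recently obtained $O(n^2)$ deterministically.

\paragraph{The quadratic barrier.}
All of these methods describe the remaining search region by a dense matrix and
multiply each new normal vector by it. The products cannot simply be batched,
because the next normal depends on the current product. They also have to be
accurate, because the matrix may be badly conditioned. JLSW conjectured that the
feasibility problem needs $\Omega(n^3\log\kappa)$ time
\cite[Conjecture 1.7]{jlsw20}. This leads to the question:
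\emph{can a cutting plane method with the optimal number of oracle calls spend
less time per call than it takes to read an $n\times n$ matrix?}

We show that it can. Throughout the paper $\epsilon\le R/2$, $\eta\in(0,1)$ is an
arbitrary constant, and
\[
\gamma=\gamma(n):=2^{-6\sqrt{\log\log n}} .
\]

\begin{theorem}[Main result]\label{thm:main}
There is a deterministic cutting plane method that solves the feasibility problem
with $O(n\log(R/\epsilon))$ oracle calls and has the following costs.
\begin{enumerate}
\item If $\log\kappa=O(n^{1-\eta})$, it runs in time
\[
O\big(n\cdot\SO\,\log(R/\epsilon)+n^{3-\gamma}\log(R/\epsilon)\big),
\]
where $\SO$ is the cost of one oracle call.
\item For every $\kappa$, it can be implemented with
$O\big(n^{3-\gamma}\log^2\kappa\,(\log\log\kappa)^{O(1)}\big)$ bit operations
outside the oracle.
\end{enumerate}
\end{theorem}

Part 1 holds on a real RAM, with no floor operation, and on a word RAM with
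$\Theta(\log\kappa)$-bit words (Section~\ref{sec:model}). The saving $n^\gamma$
eventually exceeds $2^{(\log n)^c}$ for every constant $c<1$.
Table~\ref{tab:main} compares the bound with earlier ones.

\begin{table}[t]
\centering
\small
\begin{tabular}{|l|l|l|l|l|}
\hline
{\bf Reference} & {\bf Algorithm} & {\bf \#Oracle Calls} & {\bf Additional Time}
& {\bf Deterministic}\\ \hline\hline
\cite{ny83,k80} & Ellipsoid & $n^2\log\kappa$ & $n^4\log\kappa$ & yes\\ \hline
\cite{v89} & Volumetric center & $n\log\kappa$ & $n^{\omega+1}\log\kappa$ & yes\\ \hline
\cite{lsw15} & Hybrid center & $n\log\kappa$ & $n^3\log^{O(1)}\kappa$ & no\\ \hline
\cite{jlsw20} & Volumetric center & $n\log\kappa$ & $n^3\log\kappa$ & no\\ \hline
\cite{og26} & Reference slacks & $n\log(R/\epsilon)$ & $n^3\log(R/\epsilon)$ & yes\\ \hline
Theorem~\ref{thm:main} & Dual ascent & $n\log(R/\epsilon)$
& $n^{3-\gamma}\log(R/\epsilon)$ & yes\\ \hline
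\end{tabular}
\caption{\small Cutting plane methods for a general separation oracle. The last
row assumes $\log\kappa=O(n^{1-\eta})$.}
\label{tab:main}
\end{table}

\subsection{Applications}

The usual reductions carry the saving over to optimization.

\begin{corollary}[Convex minimization]\label{cor:convex}
Let $S\subseteq[-R,R]^n$ be a compact convex set that contains a ball of radius
$r$, and let $f:\R^n\to\R$ be convex. Suppose that separating from $S$, and
computing a value and a subgradient of $f$, each cost at most $\mathcal T$. Let
$0<\delta\le1/2$ satisfy $\log(R/(\delta r))=O(n^{1-\eta})$. Then a point
$x\in S$ with $f(x)-\min_Sf\le\delta(\max_Sf-\min_Sf)$ can be found
deterministically in time
$O\big((n\mathcal T+n^{3-\gamma})\log(R/(\delta r))\big)$.
\end{corollary}

\begin{corollary}[Submodular minimization]\label{cor:sfm}
Let $f:2^{[n]}\to\Z$ be submodular with $|f|\le F$, where
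$1\le\log F=O(n^{1-\eta})$. If one evaluation costs $\mathrm{EO}$, then $f$ can
be minimized deterministically in time
$O\big((n^2\cdot\mathrm{EO}+n^{3-\gamma})\log F\big)$.
\end{corollary}

\subsection{Previous works}

We consider the following problem.
\begin{itemize}
\item[] \textbf{Feasibility Problem}: A convex set $K\subseteq[-R,R]^n$ is given
by an oracle. On input $x$, the oracle either reports $x\in K$ or returns a unit
vector $a$ with $a^\top(x'-x)\ge0$ for all $x'\in K$. Output a point of $K$, or
correctly declare that $K$ contains no Euclidean ball of radius $\epsilon$.
\end{itemize}

The ellipsoid method makes one rank-one update per call, but it needs a factor
$n$ more calls than necessary. The inscribed ellipsoid method \cite{tke88} and
Vaidya's method keep a polytope and avoid this loss. Vaidya's method needs the
leverage scores of the constraints, all of which change when the center moves.
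The methods of \cite{lsw15,jlsw20} estimate these changes with random
projections.

The work closest to ours is that of Obozov and Gasnikov \cite{og26}. They keep
exact leverage scores for a vector of reference slacks. In a correction step they
adjust the one reference with the largest discrepancy, and a potential function
pays for the step. When a constraint is deleted, an affine term stays behind in
the potential. Our method uses both of these devices. Their method also tracks a
second matrix, which it needs for recentering, and it is analyzed in exact
arithmetic. Ours has a single matrix and no recentering, and we analyze it with
rounding.

\subsection{Overview of our approach}

The proof has two independent parts. The first is a cutting plane method that
touches its matrices only through $O(1)$ rank-one updates and matrix-vector
products per iteration, all on integers of $O(\log\kappa)$ bits. The second is a
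data structure that performs these operations exactly in $O(n^{2-\gamma})$
amortized time.

The Four Russians method \cite{adkf70} handles $\log n$ columns of a matrix with
one table lookup per row, using the corresponding bits of the vector as the
address. Our data structure handles $2^{(\log n)^{1-o(1)}}$ columns at once, still
with addresses of fewer than $\log n$ bits. One such address says very little
about the vector. However, different lookups use different addresses, and a fixed
linear map recovers the answers for many rows from all the lookups together.

\subsection{Discussion of optimality}

Theorem~\ref{thm:main} disproves the conjecture of JLSW for all accuracies with
$\log\kappa\le n^{1-\eta}$. Two weaker exceptions are pointed out in \cite{og26}.
A subgradient method is faster when $R/\epsilon$ is very small, and an
exponentially large decision tree is faster if its construction is free. That
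paper lists as open both the bit complexity of the problem and the optimal work
of a uniform algorithm at intermediate precision. Our theorem gives upper bounds
for both.

Obozov and Gasnikov also propose a deterministic lower bound of
$\Omega(n^2\ell\min\{n,\ell\})$ scalar operations, where $\ell=\log(R/\epsilon)$
is at least a constant multiple of $\log n$. For $\ell\ge n$ this is the
conjectured bound. According to that result, the range $n^{1-\eta}$ in Part 1
cannot be extended to $n$. Our proofs do not use it.

We do not obtain time $n^{3-c}\log\kappa$ for a constant $c>0$, since $\gamma$
tends to zero. The constants in our bounds are also very large, so the
improvement is asymptotic only.

\subsection{Related works}

\paragraph{Matrix-vector products with preprocessing.}
Williams \cite{w07} saved a factor $\log^2n$ over finite semirings. Larsen and
Williams \cite{lw17} saved $2^{\Omega(\sqrt{\log n})}$, amortized, over the
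Boolean semiring, which is the setting of the OMv conjecture \cite{hkns15}. A
cutting plane method needs integer products, which Boolean products do not
provide. Alman and Vassilevska Williams \cite{av26} recently computed selected
entries of a thin matrix product faster than one at a time. Their result
encouraged us to look for savings that appear only when many rows are treated
together. Kedlaya and Umans \cite{ku11} combined Chinese remaindering with
complete lookup tables for polynomial evaluation.

\paragraph{Sources of the lookup construction.}
Our codewords form an approximate version of the matching vector families of
\cite{dgy11}. Our small sets are relatives of arithmetic Kakeya sets \cite{gr19}.
Polynomials that are flat at $0$ and $1$ are familiar from modulus amplification
\cite{t91,bt94}. Confining interference to a small subspace is the principle
behind high-rate private information retrieval, for example in \cite{tsc19}.

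\paragraph{Sources of the cutting plane method.}
Besides \cite{og26}, we use a quadratic regularizer as in \cite{lsw15} and the
contraction argument of Cohen and Peng for Lewis weights \cite{cp15}. Our rounding
analysis follows the backward-error approach to inverse maintenance in
\cite{gpv23,abgz24}.

\section{Our Techniques}

\subsection{A cutting plane method without recentering}

Each stored constraint $a_i^\top x\ge b_i$ has a dual multiplier $y_i$ and a
weight $w_i$. The weights define $H=I+\sum_iw_ia_ia_i^\top$. Ideally
$w_i=y_i/\|a_i\|_{H^{-1}}$, which is the fixed-point equation of the $\ell_1$
Lewis weights. Our potential is modeled on the Lagrangian dual of the largest
inscribed ellipsoid problem, and it has two useful properties.

First, it is a concave quadratic function of $y$. When a new constraint is
inserted, the old multipliers move to compensate. The first-order effect of this
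move is a linear function of the new normal, and we take the coefficient vector
of that function as the query point. The first-order loss then cancels for every
possible answer of the oracle. Second, the potential increases by a constant when
we adjust the weight that is farthest from its ideal value. The total number of
weight changes is therefore bounded in the same way as the number of oracle calls.

\subsection{Many rows from few lookups}

Let $v\in\{0,1\}^m$. Index the rows of the matrix by elements $x$ of a finite
abelian group, and give column $j$ a group element $c_j$. In the group ring,
encode $v$ as $P=\sum_jv_j[c_j]$. Then
\[
[x-c_j]\cdot P=v_j[x]+\sum_{j'\ne j}v_{j'}[x+c_{j'}-c_j].
\]
The first term is what row $x$ needs from column $j$, and the rest is
interference. In the Fourier basis, multiplication by $P$ is pointwise. Each
Fourier coefficient of the result thus depends on $v$ through a single number.

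We prepare several encodings, and choose one for each pair $(x,j)$ so that all
the interference lands in a small set $N_j$. Rows in that set are left unused.
This alone is not enough, since the union of the $m$ sets $N_j$ may cover the
group. So we take $d$ independent copies and combine them with the majority
polynomial. Because $v_j\in\{0,1\}$, every remaining interference term lands in
$N_j$ in more than half of the copies. That event is rare enough for a union
bound over $j$.

The outcome is that one query vector of length $m$ is replaced by tensor products
of $d$ vectors of length about $m^{O(1/d)}$. We apply the same step to each
factor. After $O(\sqrt{\log\log n})$ levels, all the factors together fit into one
table address.

\subsection{Long numbers and changing matrices}

Chinese remaindering reduces a product of $B$-bit numbers to about $B$ products
with small entries. To avoid losing this factor $B$, we pack about $B$ rows into
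one row of long integers. The lookup scheme is linear in the matrix, so it works
on packed rows without change. This is what keeps the running time linear in
$\log\kappa$, and it is where we need $\log\kappa$ to be smaller than $n$.
Rank-one updates are buffered, and the tables are rebuilt periodically.

\bigskip
\noindent{\bf Organization.}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:cp} states the
guarantee of the cutting plane method and proves Theorem~\ref{thm:main}.
Section~\ref{sec:ds} builds the data structure from a lookup identity.
Section~\ref{sec:identity} proves that identity by iterating the compression step
of Section~\ref{sec:level}. Appendix~\ref{app:cp} analyzes the cutting plane
method, and Appendix~\ref{app:apps} proves the corollaries.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and $\Z_Q=\Z/Q\Z$. The logarithm $\log$ has base two,
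and $\ln$ is the natural logarithm. The norm $\|\cdot\|$ is the Euclidean norm for
vectors and the spectral norm for matrices. Hamming distance is $\dist$, and
$\one[\cdot]$ is an indicator. The pairing $\langle u,v\rangle=\sum_iu_iv_i$ is
bilinear. In running time bounds, $n$ exceeds a sufficiently large constant. For
smaller $n$ we compute all products directly.

When $Q\ge2$ is a power of two, $\zeta$ denotes a primitive $Q$-th root of unity.
An element of $\Z[\zeta]$ is stored as its $Q/2$ integer coordinates in the basis
$1,\zeta,\dots,\zeta^{Q/2-1}$. For an element or a tensor over $\Z[\zeta]$,
$\|\cdot\|_1$ is the sum of the absolute values of all these coordinates. This
norm is submultiplicative, because $\zeta^{Q/2}=-1$.

\subsection{Model of computation}\label{sec:model}

Let $B=\Theta(\log\kappa)$ with $B\ge\log n$. We use a RAM with \emph{short} words
of $O(\log(nB))$ bits and the usual instructions, including indirect addressing.
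It also has \emph{long} registers that hold integers of $O(B)$ bits. The only
unit-cost operations on long registers are copying, addition, subtraction,
multiplication and comparison. Converting a long integer to or from its binary
digits takes $O(B)$ such operations. All other arithmetic is performed on digits
and charged accordingly. \emph{Time} means the total number of operations. A real
RAM and a word RAM with $\Theta(\log\kappa)$-bit words both simulate this machine
with constant overhead.

\emph{Bit operations} are counted on a RAM with logarithmic cost, with long
integers stored as strings of digits. In both models the algorithm reads only the
first $O(\log\kappa)$ binary digits of each coordinate of an oracle answer.

\subsection{Standard tools}

\begin{fact}[Fast arithmetic \cite{gg13,bz10}]\label{fact:arith}
Products, quotients and square roots of $O(B)$-bit numbers can be computed to
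$O(B)$ bits in $B\log^{O(1)}B$ bit operations. The same bound holds for reducing an
$O(B)$-bit integer modulo each of the first $O(B)$ primes, and for recovering it
from these residues.
\end{fact}

\begin{fact}[Strassen \cite{s69}]\label{fact:strassen}
For $k\le n$, an $n\times k$ and a $k\times n$ matrix of $O(B)$-bit integers can be
multiplied with $O(n^2k^{0.81})$ ring operations on $O(B)$-bit integers.
\end{fact}

\begin{fact}[Hoeffding]\label{fact:hoeffding}
A sum of $N$ independent $\{0,1\}$-valued random variables exceeds its mean by at
least $\delta N$ with probability at most $e^{-2\delta^2N}$. The same holds for the
lower tail.
\end{fact}

\begin{fact}[Sherman--Morrison]\label{fact:sm}
Let $H$ be symmetric and invertible, and suppose $1+\Delta a^\top H^{-1}a\neq0$.
Then
\[
(H+\Delta aa^\top)^{-1}
=H^{-1}-\frac{\Delta}{1+\Delta a^\top H^{-1}a}\,H^{-1}aa^\top H^{-1}.
\]
\end{fact}

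\section{Rank-One Cutting Plane Method}\label{sec:cp}

The following theorem reduces feasibility to matrix-vector products. Its proof is
in Appendix~\ref{app:cp}.

\begin{theorem}[Rank-one method]\label{thm:cp}
There is a deterministic algorithm that solves the feasibility problem in
$O(n\log(R/\epsilon))$ iterations. It maintains $O(1)$ matrices in
$\Z^{n\times n}$ whose entries have $O(\log\kappa)$ bits. An iteration consists of
\begin{enumerate}
\item at most one oracle call;
\item $O(1)$ rank-one updates and matrix-vector products with these matrices,
where all vectors have $O(\log\kappa)$-bit integer entries;
\item $O(n)$ further arithmetic operations, square roots and roundings on
$O(\log\kappa)$-bit numbers.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:ds} below, this gives the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Store each matrix in the data structure of Theorem~\ref{thm:ds}, with
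$B=O(\log\kappa)$. There are $T=O(n\log(R/\epsilon))$ operations on these
structures. They take time $O(n^{3-\gamma}\log(R/\epsilon))$ in Part 1, and
$O(n^{3-\gamma}\log(R/\epsilon)\,B\log^{O(1)}B)$ bit operations in Part 2. By
Fact~\ref{fact:arith}, the rest of an iteration costs $nB\log^{O(1)}B$ in either
model. This is within the bound of Part 2, and it is $O(n^{2-\gamma})$ when
$B=O(n^{1-\eta})$.
\end{proof}

\section{Main Data Structure for Matrix-Vector Products}\label{sec:ds}

\subsection{Main result}

\begin{theorem}[Matrix-vector maintenance]\label{thm:ds}
There is a deterministic data structure that maintains a matrix
$M\in\Z^{n\times n}$ under the following operations:
\begin{enumerate}
\item $\textsc{Init}(M)$: store the initial matrix.
\item $\textsc{Update}(u,u')$: replace $M$ by $M+u(u')^\top$.
\item $\textsc{Query}(v)$: return $Mv$ exactly.
\end{enumerate}
Suppose the entries of $M,u,u',v$ are always integers of at most $B\ge\log n$
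bits. If $B=O(n^{1-\eta})$, then \textsc{Init} followed by $T$ updates and queries
takes time $O((T+n)n^{2-\gamma})$. For every $B$, it can be done in
$O((T+n)n^{2-\gamma}B\log^{O(1)}B)$ bit operations.
\end{theorem}

The proof uses the static structure of Lemma~\ref{lem:static}.

\begin{proof}
Write $M=M_0+U(U')^\top$. The matrix $M_0$ is stored as in
Lemma~\ref{lem:static}, and the columns of $U,U'$ are the at most $k$ updates
since the last rebuild. A query needs one static query and $O(nk)$ ring
operations. After $k$ updates we compute $M$ by Fact~\ref{fact:strassen} and
rebuild.

For the first bound take $k=\lceil n^{1-\eta/2}\rceil\ge\sqrt n$. Preprocessing
costs $n^{3-\eta+o(1)}$, so \textsc{Init} is within the bound. The amortized time
per operation is
\[
O\big(n^{2-2\gamma}+nk+n^2k^{-0.19}\big)+n^{3-\eta+o(1)}/k=O(n^{2-\gamma}).
\]
For the second bound take $k=\lceil\sqrt n\rceil$. Preprocessing costs
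$n^{2+o(1)}B\log^{O(1)}B$ bit operations, and the amortized cost is
$O(n^{2-2\gamma}+n^{1.91})\cdot B\log^{O(1)}B$.
\end{proof}

\subsection{Boolean query vectors}

We use the objects $Q,m,\Gamma,\cX,\addr,\Xi$ of Theorem~\ref{thm:identity}. They
depend only on $n$.

\begin{lemma}[Boolean queries]\label{lem:boolean}
Let $n_1\le n$. A matrix $M\in\Z^{n_1\times n}$ can be preprocessed in
$n_1n^{1+o(1)}$ operations so that, for any $v\in\{0,1\}^n$, the vector
$|\Gamma|\cdot Mv$ is computed in $O(n_1n^{1-3\gamma})+n^{1+o(1)}$ operations.
These are short operations and ring operations on integers that are at most
$O(\log n)$ bits longer than the entries of $M$.
\end{lemma}

\begin{proof}
Pad $M$ with zeros and cut it into tiles $M^{I,J}$, each with rows indexed by
$\cX$ and columns indexed by $[m]$. For each tile, each $r\in\Gamma$ and each
address $\alpha$, store
\[
T^{I,J}[r,\alpha]=\sum_{x\in\cX}\sum_{j\in[m]}M^{I,J}_{x,j}\,\Xi(r,x,j,\alpha)
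\in\Z[\zeta].
\]
This costs $n^{o(1)}$ per tile.

Given $v$, cut it into blocks $v^J\in\{0,1\}^m$. Compute $\addr_r(v^J)$ for all $r$
and $J$, at total cost $n^{1+o(1)}$. Then form
\[
S^I[r]=\sum_JT^{I,J}[r,\addr_r(v^J)]\qquad\text{for all }I\text{ and }r.
\]
There are at most $(n_1/|\cX|+1)\cdot2n/m$ tiles, and each contributes
$O(Q|\Gamma|)$ operations. By \eqref{eq:saving}, the total is
$O(n_1n^{1-3\gamma})+n^{1+o(1)}$. Finally, \eqref{eq:identity} gives, for each
$x'\in\cX$,
\[
\sum_{r\in\Gamma}\zeta^{-\langle r,x'\rangle}S^I[r]
=|\Gamma|\sum_J\sum_{j\in[m]}M^{I,J}_{x',j}v^J_j=|\Gamma|\,(Mv)_{I,x'} .
\]
Evaluating these sums directly costs $n^{o(1)}$ per row. The bound on the lengths
follows from $\|\Xi(r,x,j,\alpha)\|_1\le n^{o(1)}$ and $|\Gamma|\le n^{o(1)}$.
\end{proof}

\subsection{Long query vectors}

\begin{lemma}[Static products]\label{lem:static}
Let $M\in\Z^{n\times n}$ and the query vectors $v\in\Z^n$ have entries of at most
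$B\ge\log n$ bits.
\begin{enumerate}
\item If $B=O(n^{1-\eta})$, then after preprocessing in time $n^{2+o(1)}B$, each
product $Mv$ takes time $O(n^{2-2\gamma})$.
\item For every $B$, after preprocessing in $n^{2+o(1)}B\log^{O(1)}B$ bit
operations, each product takes $O(n^{2-2\gamma}B\log^{O(1)}B)$ bit operations.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the first $O(B)$ primes, enough for their product to exceed $2n\cdot4^B$.
Each has $O(\log B)$ bits, and $Mv$ is determined by its residues. For each prime
$p$, let $M_p=M\bmod p$, with entries in $[0,p)$. Split $v\bmod p$ into its
$O(\log B)$ bit planes. It suffices to compute $M_pu$ over the integers for each
bit plane $u\in\{0,1\}^n$. There are $O(B\log B)$ such products. By
Fact~\ref{fact:arith}, the conversions cost $n^2B\log^{O(1)}(nB)$ during
preprocessing and $nB\log^{O(1)}(nB)$ per query.

For Part 2, apply Lemma~\ref{lem:boolean} to each $M_p$. All its integers have
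$O(\log(nB))$ bits. The factor $|\Gamma|$ is a power of two and is removed by a
shift. Since $\log^{O(1)}n=O(n^\gamma)$, the bounds follow.

For Part 1, choose $\nu=O(\log n)$ so that $np<2^\nu$ for all our primes, and put
$q=\lceil B/\nu\rceil$. Replace each group of $q$ rows
$\mu_0,\dots,\mu_{q-1}$ of $M_p$ by the single row $\sum_i2^{\nu i}\mu_i$. The
packed matrix has $n_1\le n\nu/B+1$ rows and $O(B)$-bit entries. Every
$\langle\mu_i,u\rangle$ lies in $[0,2^\nu)$, so it can be read from the digits of
the packed product. Apply Lemma~\ref{lem:boolean} to each packed matrix. Packing
and preprocessing cost $n^{2+o(1)}B$ in total. Unpacking one product costs
$O(n_1B)=O(n\log n)$. A query therefore takes time
\[
O(B\log B)\cdot\Big(\frac{n\nu}{B}\,n^{1-3\gamma}+n^{1+o(1)}\Big)
=O(n^{2-3\gamma}\log^2n)+n^{2-\eta+o(1)}=O(n^{2-2\gamma}).\qedhere
\]
\end{proof}

\section{The Lookup Identity}\label{sec:identity}

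\begin{theorem}[Lookup identity]\label{thm:identity}
Given $n$, one can construct deterministically in time $n^{o(1)}$ the following
objects:
\begin{itemize}
\item a power of two $Q$, a group $\Gamma=\Z_Q^N$, a subset $\cX\subseteq\Gamma$,
and integers $m,\ell$, where $|\Gamma|$, $m$ and $2^\ell$ are at most $n^{o(1)}$;
\item maps $\addr_r:\{0,1\}^m\to\{0,1\}^\ell$ for $r\in\Gamma$, each computable in
time $n^{o(1)}$;
\item a table $\Xi:\Gamma\times\cX\times[m]\times\{0,1\}^\ell\to\Z[\zeta]$ whose
values have $\|\cdot\|_1\le n^{o(1)}$.
\end{itemize}
They satisfy
\begin{equation}\label{eq:saving}
Q\,|\Gamma|\le n^{-3\gamma}\,m\,|\cX|,
\end{equation}
and for all $x,x'\in\cX$, $j\in[m]$ and $v\in\{0,1\}^m$,
\begin{equation}\label{eq:identity}
\sum_{r\in\Gamma}\zeta^{-\langle r,x'\rangle}\,\Xi(r,x,j,\addr_r(v))
=|\Gamma|\cdot v_j\cdot\one[x=x'].
\end{equation}
\end{theorem}

We prove this by applying Theorem~\ref{thm:level} at $k$ levels.

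\begin{proof}
\textbf{Parameters.}
Put $\lambda=\log\log n$ and $k=\lceil\sqrt{\lambda/2}\,\rceil$. Let $\tau$ be the
largest integer with $17^k\tau^{k+2}\le\log n$. Then
$\log\tau\le\lambda/k\le\sqrt{2\lambda}$. Also
$\log(\tau+1)>(\lambda-k\log17)/(k+2)=\Omega(k)$, so $\tau\ge2(k+2)$ for large $n$.
Hence $(1+1/\tau)^{k+2}<2$, and the maximality of $\tau$ gives
\begin{equation}\label{eq:tau}
\tau^k\ge\frac{\log n}{2\cdot17^k\tau^2}\ge2^{-5.8\sqrt\lambda}\log n
\ge\gamma\log n .
\end{equation}
Here we used $2\sqrt2+(\log17)/\sqrt2<5.8$. In the other direction,
\begin{equation}\label{eq:small}
16^k\tau^{k+2}\le(16/17)^k\log n=o(\log n).
\end{equation}

Set $t=8\tau$ and $d=2t-1<16\tau$, and let $Q$ be the power of two in
$[2^{12}t,2^{13}t)$. For $0\le i<k$, level $i$ uses Theorem~\ref{thm:level} with
\[
s_i=128\tau^{k-i},\qquad m_i=2^{s_i},\qquad L_i=5s_i/t=80\tau^{k-i-1}.
\]
Each $s_i$ is a multiple of $t$ and is at least $16t$, as that theorem requires.
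Level $i$ outputs vectors of length $2^{L_i}Q(s_i+1)+1$. For $i\le k-2$ we have
$L_i=\frac58s_{i+1}$ and
$Q(s_i+1)+1\le8s_{i+1}^3\le2^{3s_{i+1}/8}$. So the output vectors can be padded
with zeros to length $m_{i+1}$. For $i=k-1$ we have $L_i=80$, and the output length
is $m_k:=2^{80}Q(128\tau+1)+1=O(\tau^2)$. Put $m=m_0$ and $\ell=d^km_k$.

\medskip\noindent\textbf{Composition.}
For $i=0,\dots,k$ we construct a group $\Gamma_i$, a subset $\cX_i$, and tensors
$U_r(v)$ and $\Xi_{r,x,j}$ indexed by $[m_i]^{d^i}$. The tensor $U_r(v)$ is given as
a tensor product of $d^i$ specified vectors in $\{0,1\}^{m_i}$, and $\Xi_{r,x,j}$
does not depend on $v$. We maintain, for $x,x'\in\cX_i$,
\begin{equation}\label{eq:induction}
\sum_{r\in\Gamma_i}\zeta^{-\langle r,x'\rangle}\langle\Xi_{r,x,j},U_r(v)\rangle
=|\Gamma_i|\cdot v_j\cdot\one[x=x'].
\end{equation}
For $i=0$, take the trivial group, let $U_0(v)=v$, and let $\Xi_{0,0,j}$ be the
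$j$-th standard basis vector.

For the inductive step, put $f=d^i$, and let $G,X,u,\Lambda$ be the objects of
level $i$. Set $\Gamma_{i+1}=\Gamma_i\times G^f$ and $\cX_{i+1}=\cX_i\times X^f$.
If $U_r(v)=v^1\otimes\dots\otimes v^f$, define, for $\rho\in G^f$ and $y\in X^f$,
\[
U_{(r,\rho)}(v)=\bigotimes_{h=1}^fu_{\rho_h}(v^h),\qquad
\Xi_{(r,\rho),(x,y),j}=\sum_{J\in[m_i]^f}\Xi_{r,x,j}[J]\,
\bigotimes_{h=1}^f\Lambda_{\rho_h,y_h,J_h}.
\]
Fix $r$, and let $y'\in X^f$. The sum over $\rho$ factors over $h$, so
\eqref{eq:level} gives
\begin{align*}
\sum_{\rho\in G^f}\zeta^{-\langle\rho,y'\rangle}
\langle\Xi_{(r,\rho),(x,y),j},U_{(r,\rho)}(v)\rangle
&=\sum_J\Xi_{r,x,j}[J]\prod_{h=1}^f\big(|G|\,v^h_{J_h}\one[y_h=y'_h]\big)\\
&=|G|^f\,\one[y=y']\,\langle\Xi_{r,x,j},U_r(v)\rangle .
\end{align*}
Multiplying by $\zeta^{-\langle r,x'\rangle}$ and summing over $r$ proves
\eqref{eq:induction} for $i+1$.

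Now take $\Gamma=\Gamma_k$ and $\cX=\cX_k$. Let $\addr_r(v)$ be the concatenation
of the $d^k$ factors of $U_r(v)$. For $\alpha\in\{0,1\}^\ell$, cut $\alpha$ into
$d^k$ pieces of length $m_k$, and let $\Xi(r,x,j,\alpha)$ be the pairing of
$\Xi_{r,x,j}$ with their tensor product. Then \eqref{eq:induction} becomes
\eqref{eq:identity}.

\medskip\noindent\textbf{Sizes.}
Each of the following quantities is $O(16^k\tau^{k+2})$:
\[
\ell=d^km_k,\qquad
\log|\Gamma|=\sum_{i<k}d^{i+1}L_iQ\log Q,\qquad
\max_{i\le k}d^i\log m_i,\qquad
\sum_{i<k}d^{i+1}\log(3Q2^{s_i+1}).
\]
The third bounds the logarithm of the number of entries of every tensor. The
fourth bounds $\log\|\Xi_{r,x,j}\|_1$. By \eqref{eq:small}, all objects have size
$n^{o(1)}$. They can be computed from the displayed formulas in time polynomial in
these sizes.

\medskip\noindent\textbf{The saving.}
We have $|\cX|/|\Gamma|\ge(1-2^{-2t})^{1+d+\dots+d^{k-1}}$. Using
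$1-y\ge2^{-2y}$ for $0\le y\le1/2$, and $\tau\ge k$, we get
\[
\log(|\Gamma|/|\cX|)\le2^{1-16\tau}(16\tau)^k\le\tau^k.
\]
Also $\log Q\le\tau^k$ for large $n$, while $\log m=128\tau^k$. Hence
$Q|\Gamma|/(m|\cX|)\le2^{-126\tau^k}$, and \eqref{eq:tau} gives \eqref{eq:saving}.
\end{proof}

\section{One Level of Compression}\label{sec:level}

\subsection{Main result}

\begin{theorem}[Compression]\label{thm:level}
Let $t\ge1$ be an integer and $d=2t-1$. Let $Q\ge2^{12}t$ be a power of two, and
let $s\ge16t$ be a multiple of $t$. Put
\[
m=2^s,\qquad L=5s/t,\qquad m'=2^LQ(s+1)+1,\qquad G=\Z_Q^{QLd}.
\]
There exist
\begin{itemize}
\item a set $X\subseteq G$ with $|X|\ge(1-2^{-2t})|G|$;
\item maps $u_{r,1},\dots,u_{r,d}:\{0,1\}^m\to\{0,1\}^{m'}$ for $r\in G$;
\item tensors $\Lambda_{r,x,j}\in\Z[\zeta]^{[m']^d}$ for $r\in G$, $x\in X$ and
$j\in[m]$, with $\|\Lambda_{r,x,j}\|_1\le(3Q2^{s+1})^d$.
\end{itemize}
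Writing $u_r(v)=u_{r,1}(v)\otimes\dots\otimes u_{r,d}(v)$, they satisfy
\begin{equation}\label{eq:level}
\sum_{r\in G}\zeta^{-\langle r,x'\rangle}\langle\Lambda_{r,x,j},u_r(v)\rangle
=|G|\cdot v_j\cdot\one[x=x']
\end{equation}
for all $x,x'\in X$, $j\in[m]$ and $v\in\{0,1\}^m$. These objects can be
constructed, and the maps evaluated, deterministically in time $|G|^{O(1)}$.
\end{theorem}

We prove three lemmas and then combine them. Write $G_0=(\Z_Q^Q)^L$, so that
$G=G_0^d$.

\subsection{Steering interference into a small set}

\begin{lemma}[Codewords]\label{lem:code}
There are words $c_j=(c_{j,1},\dots,c_{j,L})\in(\{0,1\}^Q)^L$, for $j\in[m]$, with
the following property. Whenever $j\ne j'$, at least $15L/16$ indices $l$ satisfy
\begin{equation}\label{eq:balanced}
7Q/16\le\dist(c_{j,l},c_{j',l})\le9Q/16.
\end{equation}
\end{lemma}

\begin{proof}
Compare a uniformly random word with a fixed one. By Fact~\ref{fact:hoeffding}, a
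given index violates \eqref{eq:balanced} with probability at most
$2e^{-Q/128}\le2^{-Q/128}$. The indices are independent. So more than $L/16$ of
them violate it with probability at most
\[
2^L\cdot2^{-QL/2048}\le2^{L-2tL}\le2^{-5s}<1/m.
\]
The words can therefore be chosen one after another by exhaustive search.
\end{proof}

For a pattern $\pi\in\{0,1\}^L$, define
$c_j^\pi=(\pi_1c_{j,1},\dots,\pi_Lc_{j,L})\in G_0$.

\begin{lemma}[Small interference sets]\label{lem:nikodym}
For every $j\in[m]$ there are a set $N_j\subseteq G_0$ with
$|N_j|\le2^{-L/4}|G_0|$ and a map $\pi_j:G_0\to\{0,1\}^L$ such that
\[
x+c_{j'}^{\pi_j(x)}-c_j^{\pi_j(x)}\in N_j
\qquad\text{for all }x\in G_0\text{ and all }j'\ne j.
\]
\end{lemma}

\begin{proof}
For $y\in\Z_Q^Q$, let $\phi_l(y)=\sum_{h=1}^Q(1-2c_{j,l}[h])\,y[h]\in\Z_Q$. This map
is linear. Checking each coordinate shows that
\[
\phi_l(c_{j',l}-c_{j,l})=\dist(c_{j,l},c_{j',l})\pmod Q.
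\]
Set $\pi_j(x)_l=0$ if $\phi_l(x_l)\in\{0,\dots,Q/2-1\}$, and $\pi_j(x)_l=1$
otherwise. Let $I\subseteq\Z_Q$ be the arc $\{-Q/16,\dots,9Q/16-1\}$, and define
\[
N_j=\{x\in G_0:\ \phi_l(x_l)\in I\text{ for at least }15L/16\text{ indices }l\}.
\]
For a uniformly random $x$, the values $\phi_l(x_l)$ are independent and uniform,
and $|I|=5Q/8$. By Fact~\ref{fact:hoeffding}, the density of $N_j$ is at most
$e^{-2(5/16)^2L}\le2^{-L/4}$.

Now let $\pi=\pi_j(x)$ and $x'=x+c_{j'}^\pi-c_j^\pi$, and let $l$ satisfy
\eqref{eq:balanced}. If $\pi_l=0$, then $\phi_l(x'_l)=\phi_l(x_l)\in I$. If
$\pi_l=1$, then $\phi_l(x'_l)$ is the residue of an integer in
\[
[Q/2,\,Q-1]+[7Q/16,\,9Q/16]=[Q-Q/16,\ Q+9Q/16-1],
\]
so it again lies in $I$. By Lemma~\ref{lem:code}, $x'\in N_j$.
\end{proof}

\subsection{Amplification by majority}

Let $\Maj$ be the multilinear polynomial that agrees with the majority function on
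$\{0,1\}^d$. By M\"obius inversion, its coefficient on a set $T$ is an integer of
absolute value at most $2^{|T|}$. So the absolute values of its coefficients sum to
at most $3^d$.

\begin{lemma}[Flatness]\label{lem:maj}
For $b\in\{0,1\}$, the polynomial $\Maj(b+E_1,\dots,b+E_d)-b$ is an integer
combination of monomials $\prod_{i\in T}E_i$ with $|T|\ge t$.
\end{lemma}

\begin{proof}
Majority vanishes on all inputs of weight less than $t$, so M\"obius inversion
gives the case $b=0$. For $b=1$, use
$\Maj(1+E_1,\dots,1+E_d)=1-\Maj(-E_1,\dots,-E_d)$. This identity holds because both
sides are multilinear and agree on $\{0,-1\}^d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:level}}

\begin{proof}
\textbf{The set $X$.}
Let $X$ consist of those $x=(x_1,\dots,x_d)\in G_0^d$ such that, for every $j$,
fewer than $t$ of the $x_i$ lie in $N_j$. Take a union bound over $j$ and over sets
of $t$ copies. The complement of $X$ has density at most
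\[
2^s\cdot2^d\cdot2^{-Lt/4}=2^{d-s/4}\le2^{-2t}.
\]

\medskip\noindent\textbf{An identity in the group ring.}
Write $[x]$ for the element of the group ring $\Z[G]$ that corresponds to $x\in G$.
For $y\in G_0$, write $[y]_i$ for the element with $y$ in copy $i$ and zero in the
other copies. Encode $v$ by the elements
\[
P_{i,\pi}(v)=\sum_{j'\in[m]}v_{j'}[c_{j'}^\pi]_i,
\qquad i\in[d],\ \pi\in\{0,1\}^L.
\]
Fix $x\in X$ and $j\in[m]$, and put $\pi^i=\pi_j(x_i)$. Define
\[
V_i=[-c_j^{\pi^i}]_i\cdot P_{i,\pi^i}(v),\qquad
F_{x,j}(v)=[x]\cdot\Maj(V_1,\dots,V_d).
\]
Then $V_i=v_j+E_i$, where
$E_i=\sum_{j'\ne j}v_{j'}[c_{j'}^{\pi^i}-c_j^{\pi^i}]_i$. By Lemma~\ref{lem:maj},
$F_{x,j}(v)-v_j[x]$ is an integer combination of products $[x]\prod_{i\in T}E_i$
with $|T|\ge t$. Let $[x']$ occur in the expansion of such a product. For every
$i\in T$ we have $x'_i=x_i+c_{j'}^{\pi^i}-c_j^{\pi^i}$ for some $j'\ne j$, which may
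depend on $i$. So $x'_i\in N_j$ by Lemma~\ref{lem:nikodym}, and hence $x'\notin X$.
We conclude that
\begin{equation}\label{eq:coefficient}
\text{for }x'\in X,\text{ the coefficient of }[x']\text{ in }F_{x,j}(v)
\text{ equals }v_j\cdot\one[x=x'].
\end{equation}

\medskip\noindent\textbf{Passing to characters.}
For $r=(r_1,\dots,r_d)\in G$, let $\chi_r:\Z[G]\to\Z[\zeta]$ be the ring
homomorphism with $\chi_r([x])=\zeta^{\langle r,x\rangle}$. Then
\[
\chi_r(P_{i,\pi}(v))=\sum_{h\in\Z_Q}\zeta^h\cdot
\#\{j':v_{j'}=1,\ \langle r_i,c_{j'}^\pi\rangle=h\}.
\]
As $\pi$ and $h$ vary there are $2^LQ$ counts, each with $s+1$ binary digits. Let
$u_{r,i}(v)\in\{0,1\}^{m'}$ list all these digits, followed by a constant $1$. This
vector does not depend on $x$ or $j$.

Both $\chi_r(V_i)$ and the constant $1$ are linear forms in $u_{r,i}(v)$. Their
coefficient vectors do not depend on $v$ and have $\|\cdot\|_1\le Q2^{s+1}$. Since
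$\Maj$ is multilinear, each of its monomials is a product of one such form for
every $i$. Therefore
\[
\chi_r(F_{x,j}(v))=\langle\Lambda_{r,x,j},u_r(v)\rangle
\]
for a tensor $\Lambda_{r,x,j}$ that is independent of $v$ and has
$\|\Lambda_{r,x,j}\|_1\le3^d(Q2^{s+1})^d$. By Fourier inversion,
$\sum_r\zeta^{-\langle r,x'\rangle}\chi_r(F)$ is $|G|$ times the coefficient of
$[x']$ in $F$. So \eqref{eq:coefficient} gives \eqref{eq:level}.

Finally, $m$, $2^{QL}$ and $(m')^d$ are all at most $|G|$. Every step above can
therefore be carried out by enumeration in time $|G|^{O(1)}$.
\end{proof}

\appendix
\section*{Appendix}

\section{Rank-One Cutting Plane Method}\label{app:cp}

This appendix proves Theorem~\ref{thm:cp}. After rounding $R$ up and $\epsilon$ down
to powers of two and rescaling, we may assume $R=1$. Let $\theta$ be a sufficiently
small absolute constant that is a power of two. In expressions such as
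$O(\theta^2)$, the hidden constant does not depend on $\theta$. Let
$\xi=\kappa^{-C}\le\theta^8$ for a sufficiently large constant $C$. The exponents in
$\kappa^{O(1)}$ may depend on $\theta$, but not on $C$.

\subsection{The algorithm}

\paragraph{State.}
Every cut $(a_i,b_i)$ inserted so far has a multiplier $y_i>0$. The cuts in the
\emph{active set} $\cI$ also have weights $w_i>0$. When a cut is deleted from $\cI$,
its multiplier is frozen. The following sums run over all cuts, including deleted
ones:
\[
g=\sum_iy_ia_i,\qquad\beta=\sum_iy_ib_i,\qquad Y=\sum_iy_i.
\]
The algorithm stores only the active cuts, $g$ and $Y$. For $i\in\cI$, define
\[
H=I+\sum_{j\in\cI}w_ja_ja_j^\top,\qquad
\alpha_i=\sqrt{a_i^\top H^{-1}a_i},\qquad
\sigma_i=w_i\alpha_i^2,\qquad
p_i=\frac{y_i}{w_i\alpha_i}.
\]
The $\sigma_i$ are leverage scores, so $\sigma_i\le1$ and $\sum_i\sigma_i\le n$. The
query point is
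\begin{equation}\label{eq:query}
x=H^{-1}\Big(3g+\sum_{i\in\cI}\big(w_i(b_i+4\alpha_i)-3y_i\big)a_i\Big).
\end{equation}
Put $U=n\log(32/\epsilon)$. The method is Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{Rank-one cutting plane method}\label{alg:main}
\begin{algorithmic}[1]
\State $\cI\gets\emptyset$, $g\gets0$, $Y\gets0$
\For{$16U/\theta^6+1$ iterations, as long as $Y\le4U/\epsilon$}
  \State Compute approximations $\wt p_i,\wt\sigma_i$ for all $i\in\cI$
  \If{some $|\wt p_i-1|>\theta$} \Comment{Reweight}
    \State Choose $k$ maximizing $|\wt p_k-1|$, and set
           $w_k\gets(1+\theta^2\sign(\wt p_k-1))\,w_k$
  \ElsIf{some $\wt\sigma_k<\theta^3$} \Comment{Delete}
    \State Remove one such $k$ from $\cI$
  \Else \Comment{Insert}
    \State Compute an approximation $\wt x$ of \eqref{eq:query}
    \State Obtain a cut $(a,b)$ at $\wt x$, or \Return $\wt x$ if $\wt x\in K$
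    \State With $\alpha=\sqrt{a^\top H^{-1}a}$, set
           $y\gets\theta^2/\alpha$ and $w\gets\theta^2/\alpha^2$
    \State $y_i\gets y_i-y\,w_i\,a_i^\top H^{-1}a$ for all $i\in\cI$
    \State Add $(a,b)$ to $\cI$ with multiplier $y$ and weight $w$; update $g$ and $Y$
  \EndIf
\EndFor
\State \Return ``$K$ contains no ball of radius $\epsilon$''
\end{algorithmic}
\end{algorithm}

\paragraph{Accuracy.}
We require $\wt p_i$, $\wt\sigma_i$, $\wt x$, and every newly assigned weight or
multiplier, to be within $\xi$ of the value that its formula gives on the currently
stored numbers. The sums $g$ and $Y$ are kept exactly. All definitions above refer
to the stored numbers. Section~\ref{sec:precision} shows how to meet these
requirements.

\paragraph{Cuts.}
If $|\wt x_k|>1$ for some $k$, take $a=-\sign(\wt x_k)e_k$ and $b=-1$, where $e_k$ is
the $k$-th standard basis vector. Otherwise call the oracle. If it returns a unit
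normal, truncate its coordinates toward zero, with error at most $\xi$ each, to
obtain $a$. Then put $b=a^\top\wt x$. In both cases,
\begin{equation}\label{eq:cut}
\tfrac12\le\|a\|\le1,\qquad|b|\le\sqrt n,\qquad b\ge a^\top\wt x,\qquad
a^\top z-b\ge\epsilon/2,
\end{equation}
where $z$ is the center of any $\epsilon$-ball in $K$. For an oracle cut, the last
inequality holds because the exact normal has margin at least $\epsilon$ and
truncation loses at most $2n\xi$.

\paragraph{Potential.}
The analysis uses
\[
\Psi=\frac12\ln\det H
+\sum_{i\in\cI}\Big(4y_i\alpha_i-\frac{3y_i^2}{2w_i}-2w_i\alpha_i^2\Big)
+\beta-\frac32\|g\|^2 .
\]
Initially $\Psi=0$. The $i$-th summand equals $\sigma_i(4p_i-\frac32p_i^2-2)$, which
is at most $\frac23\sigma_i$.

\subsection{Invariants}

\begin{lemma}[Rank-one change]\label{lem:rankone}
Let $H'=H+\Delta aa^\top$ and $u=\Delta a^\top H^{-1}a$, with $|u|\le1/2$. Replace $H$
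by $H'$ in the definitions of $\alpha_i$, $p_i$ and $\Psi$, keeping everything else
fixed. Then each $\ln\alpha_i$ and each $\ln p_i$ changes by at most $|u|$. If
$|p_i-1|\le\delta\le1$ for all $i\in\cI$ beforehand, then
\[
|\Psi'-\Psi-u/2|\le2\delta|u|+O(u^2).
\]
\end{lemma}

\begin{proof}
The matrix $H'$ lies between $H$ and $(1+u)H$ in the semidefinite order, which gives
the first claim. The determinant term changes by $\frac12\ln(1+u)=u/2+O(u^2)$. By
Fact~\ref{fact:sm},
\[
\sum_{i\in\cI}w_i\,|\alpha_i'^2-\alpha_i^2|
=\frac{|\Delta|}{1+u}\sum_{i\in\cI}w_i(a_i^\top H^{-1}a)^2\le\frac{|u|}{1+u},
\]
where we used $\sum_iw_ia_ia_i^\top\preceq H$. The derivative of the $i$-th summand of
$\Psi$ with respect to $\alpha_i^2$ is $2y_i/\alpha_i-2w_i=2w_i(p_i-1)$. Between
$\alpha_i^2$ and $\alpha_i'^2$, its absolute value is at most $2w_i(\delta+O(|u|))$.
The mean value theorem completes the proof.
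\end{proof}

\begin{lemma}[Invariants]\label{lem:invariants}
After every iteration all multipliers are positive, and every $i\in\cI$ satisfies
\[
|\ln p_i|\le8\theta,\qquad\sigma_i\ge\theta^3/4 .
\]
In particular $|\cI|\le4n/\theta^3$.
\end{lemma}

\begin{proof}
We use induction on the iterations. Since $\alpha_i\le1$, the invariants imply
$w_i,y_i\ge\theta^3/8$. So rounding changes these numbers by a relative error of
$O(\theta^5)$.

Insertions and deletions occur only when all $|p_i-1|\le\theta+\xi$. A deletion
changes $H$ with $|u|=\sigma_k\le2\theta^3$. An insertion changes $H$ with
$u=O(\theta^2)$, and it changes each $y_i$ by at most
$(y\alpha)w_i\alpha_i+\xi=O(\theta^2)y_i$. The new cut has $\ln p=O(\theta^2)$. By
Lemma~\ref{lem:rankone}, all active cuts satisfy $|\ln p_i|\le2\theta$ immediately
after an insertion or a deletion.

Mark such a moment with a superscript $0$. We claim that
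\begin{enumerate}
\item[(a)] until the next insertion, $w_i\le e^{4\theta}w_i^0$ for all active $i$;
\item[(b)] until the next insertion or deletion, $w_i\ge e^{-4\theta}w_i^0$ for all
active $i$.
\end{enumerate}
The multipliers are constant during these periods. While (a) holds, we have
$H\preceq e^{4\theta}H^0$, and so $\alpha_i\ge e^{-2\theta}\alpha_i^0$. A step that
increases $w_k$ has $p_k\ge1+\theta-\xi$ and multiplies $w_k$ by $1+O(\theta^2)$. So
the new weight is at most
\[
p_kw_k=y_k/\alpha_k\le e^{2\theta}y_k/\alpha_k^0=e^{2\theta}p_k^0w_k^0
\le e^{4\theta}w_k^0.
\]
This proves (a). Likewise, while (b) holds we have
$\alpha_i\le e^{2\theta}\alpha_i^0$. A step that decreases $w_k$ leaves it at least
$p_kw_k=y_k/\alpha_k\ge e^{-4\theta}w_k^0$. This proves (b).

Apply (a) and (b) from the latest insertion or deletion. They give
$|\ln p_i|\le2\theta+4\theta+2\theta=8\theta$.

Just before an insertion, all $\sigma_i\ge\theta^3-\xi$. So just after it, every
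active cut, including the new one, has $y_i\alpha_i=p_i\sigma_i\ge\theta^3/2$. Apply
(a) from this moment. It gives $y_i\alpha_i\ge e^{-2\theta}\theta^3/2$ until the next
insertion, however many deletions occur in between. Thus
$\sigma_i=y_i\alpha_i/p_i\ge e^{-10\theta}\theta^3/2\ge\theta^3/4$.
\end{proof}

\begin{lemma}[Magnitudes]\label{lem:sizes}
Throughout the algorithm, $I\preceq H\preceq\kappa^{O(1)}I$. The quantities $y_i$,
$w_i$, $1/\alpha_i$, $1/\alpha$, $\|g\|$ and $\|x\|$ are at most $\kappa^{O(1)}$.
\end{lemma}

\begin{proof}
At the start of an iteration, $y_i\le Y$ and $\|g\|\le Y$, and
$Y\le4U/\epsilon\le\kappa^{O(1)}$. By Lemma~\ref{lem:invariants},
$w_i=y_i^2/(p_i^2\sigma_i)\le\kappa^{O(1)}$. This bounds $H$. Since $\|a\|\ge1/2$, it
also bounds $1/\alpha_i$ and $1/\alpha$. The bounds on $x$, and on the values assigned
during the iteration, follow from their formulas.
\end{proof}

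\subsection{Performance guarantee}

\begin{lemma}[Progress]\label{lem:progress}
After $T$ completed iterations, $\Psi\ge\theta^6T/16$.
\end{lemma}

\begin{proof}
We treat the three kinds of steps in turn.

\medskip\noindent\textbf{Reweight.}
Let $\delta=|p_k-1|$, so that $\theta-\xi\le\delta=O(\theta)$. All active $i$ have
$|p_i-1|\le\delta+2\xi$. The new weight is $(1+\mu)w_k$, where
$|\mu|=\theta^2+O(\theta^5)$ and $\mu$ has the sign of $p_k-1$.

First change only $H$. By Lemma~\ref{lem:rankone} with $u=\mu\sigma_k$, the potential
changes by at least
\[
\tfrac12\mu\sigma_k-2\delta|\mu|\sigma_k-O(\theta^2|\mu|\sigma_k).
\]
Next change $w_k$ where it appears explicitly in the $k$-th summand. Since
$y_k^2/w_k=p_k^2\sigma_k$, this adds
\[
\frac{3y_k^2}{2w_k}\cdot\frac{\mu}{1+\mu}-2\mu w_k\alpha_k'^2
=\mu\sigma_k\big(\tfrac32p_k^2-2\big)+O(\mu^2\sigma_k).
\]
Now $\frac32\mu(p_k^2-1)=|\mu|(3\delta+O(\theta^2))$. So the total gain is at least
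\[
|\mu|\sigma_k\big(3\delta-2\delta-O(\theta^2)\big)
\ge\frac{\theta^2}{2}\cdot\frac{\theta^3}{4}\cdot\frac\theta2=\frac{\theta^6}{16}.
\]

\medskip\noindent\textbf{Delete.}
Apply Lemma~\ref{lem:rankone} with $u=-\sigma_k=O(\theta^3)$. Then remove the $k$-th
summand, which is also $O(\theta^3)$. The values $g$ and $\beta$ do not change. The
loss is $O(\theta^3)$.

\medskip\noindent\textbf{Insert.}
First change the multipliers, $g$ and $\beta$, while keeping $H$ fixed. Let
$h=H^{-1}a$. Suppose for now that each $y_i$ changes by exactly
$\Delta_i=-yw_ia_i^\top h$. Then $g$ changes by
\[
ya+\sum_{i\in\cI}\Delta_ia_i=y\big(a-(H-I)h\big)=yh.
\]
The potential is quadratic in these variables. By \eqref{eq:query}, the linear part of
its change is
\[
\sum_{i\in\cI}\Big(4\alpha_i-\frac{3y_i}{w_i}+b_i\Big)\Delta_i+yb-3y\,g^\top h
=y\,(b-a^\top x).
\]
By \eqref{eq:cut}, this is at least $-y\xi$. The quadratic part is
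\[
-\frac32\Big(\sum_{i\in\cI}\frac{\Delta_i^2}{w_i}+y^2\|h\|^2\Big)
=-\frac32y^2h^\top Hh=-\frac32(y\alpha)^2=-O(\theta^4).
\]
By Lemma~\ref{lem:sizes}, the partial derivatives of $\Psi$ in the multipliers are at
most $\kappa^{O(1)}$ in absolute value. So the term $y\xi$ and the rounding of the
$\Delta_i$ together cost $\xi\kappa^{O(1)}$. This is at most $\theta^3$ when $C$ is
large enough.

Next add $waa^\top$ to $H$. Lemma~\ref{lem:rankone} applies with $u=\theta^2+O(\xi)$
and $\delta=O(\theta)$, and gives a gain of at least $\theta^2/2-O(\theta^3)$. Finally
add the new summand, which equals $(4-\frac32-2)\theta^2+O(\theta^4)$. In total, an
insertion gains at least $\theta^2-O(\theta^3)\ge\theta^2/2$.

\medskip
Each deletion can be paired with the earlier insertion of the same cut. Such a pair
gains at least $\theta^2/4\ge2\cdot\theta^6/16$, and the lemma follows.
\end{proof}

\begin{lemma}[Upper bound]\label{lem:upper}
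If $K$ contains a ball of radius $\epsilon$, then $\Psi\le U-\epsilon Y/4$ after every
iteration.
\end{lemma}

\begin{proof}
Let $z$ be the center of the ball, so $\|z\|^2\le n$. Summing the last inequality of
\eqref{eq:cut} with weights $y_i$ gives $\beta\le g^\top z-\epsilon Y/2$. Hence
$\beta-\frac32\|g\|^2\le n/6-\epsilon Y/2$. The sum over $\cI$ in $\Psi$ is at most
$2n/3$. Moreover,
\[
\tr H^{1/2}=\tr H^{-1/2}+\sum_{i\in\cI}w_i\,a_i^\top H^{-1/2}a_i
\le n+\sum_{i\in\cI}w_i\alpha_i\le n+2Y,
\]
because $\|a_i\|\le1$ and $p_i\ge1/2$. By the AM--GM inequality,
$\frac12\ln\det H\le n\ln(1+2Y/n)$. Apply
$\ln s\le\ln(8/\epsilon)+\epsilon s/8-1$ with $s=1+2Y/n$ to get
$\frac12\ln\det H\le n\ln(8/\epsilon)+\epsilon Y/4$. Adding the three bounds gives
$\Psi\le n\ln(8/\epsilon)+n-\epsilon Y/4\le U-\epsilon Y/4$.
\end{proof}

\subsection{Implementation with $O(\log\kappa)$ bits}\label{sec:precision}

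\begin{proof}[Proof of Theorem~\ref{thm:cp}]
\textbf{Correctness.}
Suppose $K$ contains a ball of radius $\epsilon$. After $T$ completed iterations,
Lemmas~\ref{lem:progress} and~\ref{lem:upper} give $\theta^6T/16+\epsilon Y/4\le U$.
Neither stopping condition of the loop can then be reached, so the algorithm returns
a point of $K$. In every case it performs $O(n\log(1/\epsilon))$ iterations.

\medskip\noindent\textbf{Stored quantities.}
Let $\xi'=\kappa^{-C'}$ be a power of two, where the constant $C'$ is sufficiently
larger than $C$. We round normals, query points, weights and multipliers to multiples
of $\xi'$. The active normals are the rows of a matrix $A$ with $4n/\theta^3$ row
slots. Filling or clearing a slot is a rank-one update. We store $A$ and $A^\top$ as
$O(1)$ blocks of size $n\times n$. We also store a symmetric matrix $Z\approx H^{-1}$,
initially $I$, and the exact values $q_i=a_i^\top Za_i$.

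Each iteration changes $H$ to $H'=H+\Delta aa^\top$, with
$|\Delta|a^\top H^{-1}a=O(\theta^2)$. We compute $h=Za$. We round $h$ and
$\Delta/(1+\Delta a^\top h)$ to multiples of $\xi'$, obtaining $\wt h$ and $\wt c$.
Then we set, exactly,
\[
Z\gets Z-\wt c\,\wt h\,\wt h^\top,\qquad q_i\gets q_i-\wt c\,(A\wt h)_i^2 .
\]
A new cut starts from the value $q=a^\top h$ and is updated in the same way.

\medskip\noindent\textbf{Errors accumulate additively.}
Let $E=Z^{-1}-H$, and suppose $\|E\|\le1/4$. Since $H\succeq I$, we have
$0\prec Z\preceq\frac43H^{-1}$. So the denominator $1+\Delta a^\top h$ is at least
$1/2$. By Fact~\ref{fact:sm}, the update without rounding would produce exactly
$(H'+E)^{-1}$. By Lemma~\ref{lem:sizes}, the eigenvalues of $H'+E$ lie in
$[3/4,\kappa^{O(1)}]$. Rounding perturbs $(H'+E)^{-1}$ by $\xi'\kappa^{O(1)}$, and
hence perturbs its inverse by $\xi'\kappa^{O(1)}$. Thus
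\[
\|E'\|\le\|E\|+\xi'\kappa^{O(1)},
\]
with an exponent that does not depend on $C'$. There are at most $\kappa^{O(1)}$
iterations. By induction, $\|E\|$ and $\|Z-H^{-1}\|$ remain at most
$\xi'\kappa^{O(1)}$.

We evaluate the formulas of Algorithm~\ref{alg:main} with $Z$ in place of $H^{-1}$ and
$q_i$ in place of $\alpha_i^2$, computing quotients and square roots to within $\xi'$.
By Lemmas~\ref{lem:invariants} and~\ref{lem:sizes}, all operands have magnitude at
most $\kappa^{O(1)}$. All denominators and arguments of square roots are at least
$\kappa^{-O(1)}$. Every result therefore has error at most $\xi'\kappa^{O(1)}\le\xi$,
as required.

\medskip\noindent\textbf{Cost of an iteration.}
The query point needs one product with $A^\top$ and one with $Z$. The new multipliers
are obtained from $A\wt h$. One more product with $A^\top$ updates $g$ exactly.
Everything else takes $O(n)$ scalar operations. Each stored number has magnitude at
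most $\kappa^{O(1)}$ and is a multiple of a fixed power of $\xi'$. After scaling, it is
an integer of $O(\log\kappa)$ bits.
\end{proof}

\section{Applications of the Cutting Plane Method}\label{app:apps}

Both reductions are standard; see, for example, \cite{ny83,lsw15}.

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
Run the method with $\epsilon=\delta r$. At a query outside $S$, answer with a
separating normal. At a query inside $S$, answer with the normalized negative
subgradient, or stop if the subgradient is zero. At the end, output the queried point
of $S$ with the smallest value.

Let $x^*$ minimize $f$ on $S$, and put $K=(1-\delta)x^*+\delta S$. This set contains a
ball of radius $\epsilon$, and all its points meet the accuracy requirement. Suppose
that no queried point of $S$ meets it. Then every answer is a valid separation answer
for $K$. The method ends by declaring that $K$ contains no $\epsilon$-ball, which
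contradicts Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sfm}]
Apply Corollary~\ref{cor:convex} to the Lov\'asz extension $\hat f$ \cite{l83} on
$[0,1]^n$, with $\delta=1/(4F)$. A value and a subgradient cost
$O(n\cdot\mathrm{EO}+n\log n)$. We obtain a point $x$ with $\hat f(x)\le\min f+1/2$.
The value $\hat f(x)$ is a convex combination of the values of $f$ on the level sets
of $x$. Since $f$ is integer valued, the best level set is a minimizer.
\end{proof}

\end{document}
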